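\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newcommand{\PI}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The limits of range criteria for quadratic programming with one
quadratic constraint in Hilbert spaces}
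\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a stated a criterion
for a nonconvex quadratic program with one quadratic constraint to be solvable
for all data in a natural set. It is expressed by operator ranges attached to
the interval on which a pencil $A+\la B$ is positive semidefinite. We show that
the criterion is false, and that no condition on the same subspaces can replace
it. If one adds the ranges $R(A+\la B)$ for all real $\la$ outside a compact
set $F$ disjoint from the interval, then solvability is determined if and only
if $F$ is finite. We also give a correct criterion and a normal form, and we
prove the original criterion when the kernels at both ends of the interval are
finite dimensional.
\end{abstract}

\section{Introduction}

Quadratic programs with one quadratic constraint are among the few nonconvex
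problems whose global minimizers are described by a multiplier rule. In finite
dimension they include the trust region subproblem, and attainment of the
infimum is studied through a matrix pencil \cite{More,HLS}. In Hilbert spaces
the multiplier rule survives, but existence becomes a question about operator
ranges. Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a considered it
in \cite{GMM1,GMM2}, and then in \cite{GMM} for the following problem.

\begin{prob}\label{pb}
Let $A,B$ be bounded selfadjoint operators on a complex separable Hilbert space
$\HH$. For $a,b\in\HH$ and $\beta\in\RR$, decide whether
\[
f(x):=\PI{Ax}{x}+2\real\PI{a}{x}\quad\text{has a minimum subject to}\quad
g(x):=\PI{Bx}{x}+2\real\PI{b}{x}=\beta .
\]
The set of minimizers is denoted by $\ZZ(\beta,a,b)$.
\end{prob}

As in \cite{GMM}, we assume throughout that $A$ and $B$ are indefinite and that
$N(A)\cap N(B)=\{0\}$. Put $\DD:=R(A)+R(B)$. We call the pencil $A+\la B$
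\emph{solvable} if $\ZZ(\nu,a,0)\neq\varnothing$ for all $\nu\in\RR$ and
$a\in\DD$. When $b=Bx_0$, a translation turns the data $(\beta,a,b)$ into
$(\beta+\PI{Bx_0}{x_0},a-Ax_0,0)$. So, for any fixed $\beta$, solvability means
that $\ZZ(\beta,a,b)\neq\varnothing$ for all $(a,b)\in\DD\times R(B)$.

The main theorem of \cite{GMM}, Theorem 4.10 in the arXiv version, asserts that
solvability is equivalent to three conditions:
\begin{enumerate}[label=(C\arabic*)]
\item $I_\geq(A,B):=\{\la\in\RR: A+\la B\geq0\}$ is an interval
$[\la_-,\la_+]$ with $\la_-<\la_+$;
\item the kernels $\KK_\pm:=N(A+\la_\pm B)$ are both nonzero;
\item $R(A+\la B)=\DD\cap\VV(\la)$ for every $\la\in[\la_-,\la_+]$.
\end{enumerate}
Here $\VV(\la):=R(WDD^*)$, where $W=(A+\frac{\la_-+\la_+}{2}B)^{1/2}$ and $D$
is the bounded operator with $(A+\la B)^{1/2}=WD$.

\medskip

We determine how much of this assertion is true, and how far a criterion of its
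kind can go. To begin with, (C1)--(C3) are not sufficient. On
$\ell^2\oplus\ell^2\oplus\CC$, with $M=\mathrm{diag}(1/n)$, they hold for
\begin{equation}\label{eq:example}
A=\begin{pmatrix}2M^2&-2M\\-2M&4-M\end{pmatrix}\oplus(-1),\qquad
B=\begin{pmatrix}-M^2&M\\M&M-2\end{pmatrix}\oplus1 .
\end{equation}
Yet there is no minimizer for $a=-(0,(n^{-2})_n,0)\in\DD$, $b=0$ and
$\beta=\zeta(3)-\zeta(2)$. In a variant of this example, the failure occurs for
a whole interval of values of $\beta$.

Our main result, Theorem \ref{thm:main}, shows that the defect cannot be
repaired with the same subspaces. Normalize $I_\geq(A,B)=[1,2]$, and let
$F\subset\RR\setminus[1,2]$ be compact. Then the subspaces
\[
R(A+\la B)\quad(\la\in\RR\setminus F),\qquad\qquad \VV(\la)\quad(\la\in[1,2])
\]
determine whether the pencil is solvable \emph{if and only if $F$ is finite}.
Omitting one convergent sequence and its limit is enough to make a solvable
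pencil indistinguishable from an unsolvable one, however far the sequence lies
from the set of possible multipliers.

The missing condition turns out to be
\begin{enumerate}[label=(C\arabic*),start=4]
\item $\HH=\KK_-+(B\KK_-)^\perp$ and $\HH=\KK_++(B\KK_+)^\perp$.
\end{enumerate}
We prove that (C1)--(C4) characterize solvability, and that they give
minimizers on the larger data set $\DD\times\DD$. In particular, the assertion
of \cite{GMM} is true when the compressions $C_\pm$ of $\mp B$ to $\KK_\pm$ are
invertible, for instance when $\KK_\pm$ are finite dimensional. This is sharp:
every positive, injective, noninvertible operator on a separable space occurs
as $C_+$ in a counterexample. Our examples have $\la_->0$, so by
\cite[Thm.~3.5]{GMM} they apply equally to the constraint $g(x)\leq\beta$.

\medskip

The necessity of (C1)--(C3) and the reduction in Section \ref{sec:pencils} are
due to \cite{GMM}; we include short proofs. Condition (C4) is
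\emph{compatibility} in the sense of \cite{CMS}, see also \cite{HN}. Its
relation to range additivity for two positive operators, one with closed range,
is studied in \cite{ACM}. Theorem \ref{thm:main} exploits the fact that a
symmetrizable operator can have nonreal spectrum, which goes back to
Dieudonn\'e \cite{Dieudonne}. A link between this fact and noncompatible
subspaces appears in \cite[Cor.~4.11]{ACD}. We know of no earlier
counterexample to the theorem of \cite{GMM}.

Section \ref{sec:pencils} shows that (C3) and (C4) together are very
restrictive near $\la_\pm$. Section \ref{sec:criterion} contains the criterion
and a normal form for solvable pencils. The counterexamples are in Section
\ref{sec:examples}, and the main result is in Section \ref{sec:ranges}. Two
technical lemmas are proved in the Appendix.

\section{Linear pencils near the ends of their range of positiveness}
\label{sec:pencils}

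We write $\mc L(\HH)$ for the bounded operators on $\HH$, $\mc L(\HH)^+$ for
the positive semidefinite ones, and $T^\dag$ for the Moore--Penrose inverse.
Positive definite means positive semidefinite and invertible.

Assume (C1) in this section, and set
\[
\rho:=\tfrac{\la_-+\la_+}{2},\qquad\kappa:=\tfrac{\la_+-\la_-}{2},\qquad
L_\pm:=A+\la_\pm B=W^2\pm\kappa B,\qquad\Rr:=R(W).
\]
Since $L_\pm\geq0$, the operator $W$ is injective, $\Rr$ is dense, and
$\kappa|\PI{Bx}{x}|\leq\|Wx\|^2$. Hence $B=WGW$ for a unique selfadjoint $G$,
and $\|G\|\leq1/\kappa$. With $\gamma=\la-\rho$ we have
\[
A+\la B=W(I+\gamma G)W,\qquad \DD=W(\Rr+G\Rr).
\]
For $|\gamma|\leq\kappa$ it follows that $DD^*=I+\gamma G$. Thus
$\VV(\la)=W\,R(I+\gamma G)$, which equals $\Rr$ if $|\gamma|<\kappa$, and
\begin{equation}\label{eq:sandwich}
R(A+\la B)\subseteq\DD\cap\VV(\la)\subseteq\DD\cap N(A+\la B)^\perp .
\end{equation}
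Let $S_\pm:=I\pm\kappa G\geq0$, and let $Q_\pm$ be the orthogonal projection
onto $N(S_\pm)$. Note that $W\KK_\pm=\Rr\cap N(S_\pm)$, and that
$W^2k=\mp\kappa Bk$ for $k\in\KK_\pm$.

\begin{lema}\label{lem:translate}
\begin{enumerate}[label=\roman*)]
\item Condition (C3) is equivalent to
\begin{equation}\label{eq:C3}
(I+\gamma G)\Rr=\Rr\cap R(I+\gamma G)\qquad\text{for all }|\gamma|\leq\kappa .
\end{equation}
In this case $G\Rr\subseteq\Rr$ and $\DD=W\Rr$.
\item Condition (C4) holds if and only if the orthogonal projections onto
$\overline{W\KK_\pm}$ leave $\Rr$ invariant. In particular, it holds if
$Q_\pm\Rr\subseteq\Rr$.
\end{enumerate}
\end{lema}

\begin{proof}
\textit{i)} Cancelling $W$, condition (C3) reads
$(I+\gamma G)\Rr=(\Rr+G\Rr)\cap R(I+\gamma G)$. Its case $\gamma=0$ gives
$G\Rr\subseteq\Rr$, and so does \eqref{eq:C3} for any $\gamma\neq0$. Under this
inclusion the two conditions coincide.

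\textit{ii)} We have $x\perp B\KK_\pm$ if and only if $Wx\perp W\KK_\pm$. So
(C4) reads
\begin{equation}\label{eq:C4}
\Rr=W\KK_\pm+\big(\Rr\cap(W\KK_\pm)^\perp\big).
\end{equation}
The first claim follows because $\Rr\cap\overline{W\KK_\pm}=W\KK_\pm$. If
$Q_\pm\Rr\subseteq\Rr$, then $y=Q_\pm y+(I-Q_\pm)y$ gives \eqref{eq:C4}.
\end{proof}

The next lemma is proved in the Appendix.

\begin{lema}\label{lem:spectral}
Let $(\XX,|\cdot|)$ be a Banach space, continuously and densely embedded in a
Hilbert space $(\YY,\|\cdot\|)$. Suppose that $S\in\mc L(\YY)^+$ satisfies
\[
\XX\cap N(S)=\{0\},\qquad S\XX=\XX\cap R(S),\qquad
(S+t)\XX=\XX\quad\text{for all }t>0 .
\]
Then, for some $r>0$, the spectral subspace of $S$ for $[0,r)$ is contained in
$\XX$. In particular, $S$ is injective.
\end{lema}

\begin{prop}\label{prop:ends}
Assume (C3) and (C4). Then $Q_\pm\Rr\subseteq\Rr$. Moreover, for some
$r\in(0,1)$ the spectral projections $E_\pm$ of $S_\pm$ for $(0,r)$ satisfy
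$R(E_\pm)\subseteq\Rr$.
\end{prop}

\begin{proof}
Let $\YY=(W\KK_+)^\perp$, which reduces $S_+$. Let $\XX=\Rr\cap\YY$, with the
complete norm $|y|=\|W^{-1}y\|$. By \eqref{eq:C4}, $\XX$ is the projection of
$\Rr$ onto $\YY$, so it is dense in $\YY$. Clearly $\XX\cap N(S_+)=\{0\}$.
By \eqref{eq:C3},
\[
S_+\XX=S_+\Rr=\Rr\cap R(S_+)=\XX\cap S_+\YY .
\]
For $t>0$ we have $S_++t=(1+t)(I+\frac{\kappa}{1+t}G)$. This maps $\Rr$ onto
$\Rr$, and hence $\XX$ onto $\XX$.

Lemma \ref{lem:spectral} now gives the claim about $E_+$. It also shows that
$S_+$ is injective on $\YY$, that is, $N(S_+)=\overline{W\KK_+}$. Therefore
$Q_+\Rr\subseteq\Rr$ by Lemma \ref{lem:translate}. The other sign is symmetric.
\end{proof}

\section{A criterion for solvability and a normal form}\label{sec:criterion}

\begin{thm}\label{thm:criterion}
The following statements are equivalent:
\begin{enumerate}[label=\roman*)]
\item the pencil $A+\la B$ is solvable;
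\item conditions (C1)--(C4) hold;
\item $\ZZ(\beta,a,b)\neq\varnothing$ for all $\beta\in\RR$ and all
$a,b\in\DD$.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{i)$\to$ii)} We first recall the multiplier rule. Let
$x\in\ZZ(\nu,a,0)$ with $\nu\neq0$. Then $Bx\neq0$, so $(A+\la B)x=-a$ for some
real $\la$. The vectors $h$ with $\PI{Bh}{h}\real\PI{Bx}{h}\neq0$ are dense.
For each of them $x+th$ is feasible for some real $t\neq0$, and
\[
0\leq f(x+th)-f(x)=t^2\PI{(A+\la B)h}{h}.
\]
Hence $\la\in I_\geq(A,B)$. This set is closed and convex, and it is bounded
because $B$ is indefinite. Write it as $[\la_-,\la_+]$.

Take $a=0$ and $\nu=1$. We get $(A+\la B)x=0$ with $\PI{Bx}{x}=1$, which forces
$\la=\la_-$. Likewise, $\nu=-1$ gives $\KK_+\neq\{0\}$. If $\la_-=\la_+$, the
multiplier rule would give $\DD=R(A+\la_-B)\perp x$, contradicting
$\PI{Bx}{x}=1$. This proves (C1) and (C2).

Next let $|\gamma|\leq\kappa$, $y\in\HH$ and $u=(I+\gamma G)y$, and suppose that
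$Wu\in\DD$. We claim that there is $y'\in\Rr$ with
\begin{equation}\label{eq:lift}
(I+\gamma G)y'=u,\qquad\PI{Gy'}{y'}=\PI{Gy}{y}.
\end{equation}
Put $\nu=\PI{Gy}{y}$, $\mc Q=\{z:\PI{Gz}{z}=\nu\}$ and
$\Phi(z)=\|z\|^2-2\real\PI{u}{z}$. Then
\begin{equation}\label{eq:Phi}
\Phi(z)-\Phi(y)=\PI{(I+\gamma G)(z-y)}{z-y}\geq0\qquad(z\in\mc Q).
\end{equation}
Moreover, $y$ is in the closure of $\mc Q\cap\Rr$. Indeed, take $y_n\in\Rr$ with
$y_n\to y$, and $e_\pm\in\Rr$ with $\PI{Ge_\pm}{e_\pm}=\pm1$. Choose the sign
according to that of $\delta_n=\nu-\PI{Gy_n}{y_n}$. Then the quadratic equation
$y_n+te_\pm\in\mc Q$ has a real root with $t^2\leq|\delta_n|$.

For the data $(\nu,-Wu,0)$, feasibility means $Wx\in\mc Q$, and then
$f(x)=\Phi(Wx)-\rho\nu$. If $x$ is a minimizer, $y'=Wx$ therefore satisfies
$\Phi(y')\leq\Phi(y)$. Now \eqref{eq:Phi} gives \eqref{eq:lift}.

For $|\gamma|<\kappa$, the claim yields $(I+\gamma G)\Rr=W^{-1}\DD$. Taking
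$\gamma=0$, this subspace is $\Rr$, and so $G\Rr\subseteq\Rr$. For
$\gamma=\pm\kappa$, apply the claim to $y=S_\pm^\dag u$ with
$u\in\Rr\cap R(S_\pm)$. Then $y'=y+n$ with $n\in N(S_\pm)$, and
\[
\PI{Gy'}{y'}=\PI{Gy}{y}\mp\|n\|^2/\kappa .
\]
So $n=0$ and $S_\pm^\dag u\in\Rr$. This completes \eqref{eq:C3}. Taking
$u\in S_\pm\Rr$ gives $(I-Q_\pm)\Rr\subseteq\Rr$, and hence (C4).

\smallskip

\textit{ii)$\to$iii)} The vectors $u=W^{-1}(a+\rho b)$ and $v=W^{-1}b$ lie in
$\Rr$. Put $q(y)=\PI{Gy}{y}+2\real\PI{v}{y}$, so that $g(x)=q(Wx)$. It suffices
to find $|\gamma|\leq\kappa$ and $y\in\Rr$ with
\begin{equation}\label{eq:system}
(I+\gamma G)y=-(u+\gamma v),\qquad q(y)=\beta .
\end{equation}
Indeed, $W^{-1}y$ is then feasible and minimizes the convex function
$f+(\rho+\gamma)g$.

For $|\gamma|<\kappa$, the vector $y_\gamma=-(I+\gamma G)^{-1}(u+\gamma v)$ lies
in $\Rr$ by \eqref{eq:C3}. We are done if the continuous function
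$\gamma\mapsto q(y_\gamma)$ takes the value $\beta$. Otherwise we may assume
that $q(y_\gamma)>\beta$ throughout; the opposite case is treated in the same
way at $-\kappa$. The identity
\[
\|y_\gamma\|^2+\gamma q(y_\gamma)=\real\PI{\gamma v-u}{y_\gamma}
\]
shows that $y_\gamma$ is bounded as $\gamma\uparrow\kappa$. Taking a weak limit
point gives $u+\kappa v\in R(S_+)$. By \eqref{eq:C3}, $u+\kappa v=-S_+w$ with
$w\in\Rr$. Writing $\theta=\gamma/\kappa$, the spectral theorem gives
\[
y_\gamma=(1-\theta+\theta S_+)^{-1}\big(S_+w+\kappa(1-\theta)v\big)
\longrightarrow y_*:=(I-Q_+)w+\kappa Q_+v
\]
in norm. Thus $q(y_*)\geq\beta$ and $S_+y_*=-(u+\kappa v)$. By Proposition
\ref{prop:ends}, $y_*\in\Rr$.

Pick $0\neq e\in W\KK_+$. Since $\PI{Ge}{e}<0$, there is a real $t$ with
$q(y_*+te)=\beta$. Then $y_*+te$ solves \eqref{eq:system} with $\gamma=\kappa$.

\smallskip

\textit{iii)$\to$i)} Take $b=0$.
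\end{proof}

Let $C_\pm:=\mp P_{\KK_\pm}B|_{\KK_\pm}$, where $P_{\KK_\pm}$ is the orthogonal
projection onto $\KK_\pm$. These operators are positive and injective, because
$\kappa\PI{C_\pm k}{k}=\|Wk\|^2$.

\begin{cor}\label{cor:finite}
Assume (C1), and suppose that $C_-$ and $C_+$ are invertible. Then the pencil
is solvable if and only if (C2) and (C3) hold. This applies whenever $\KK_-$
and $\KK_+$ are finite dimensional, and whenever $W$ is invertible.
\end{cor}

\begin{proof}
Given $x\in\HH$, the vector $k=\mp C_\pm^{-1}P_{\KK_\pm}Bx\in\KK_\pm$ satisfies
$x-k\perp B\KK_\pm$. So (C4) holds.
\end{proof}

\begin{thm}\label{thm:normal}
The pencil is solvable if and only if there are $\la_-<\la_+$ and a bounded
invertible operator $U$, from an orthogonal sum of four Hilbert spaces onto
$\HH$, such that
\[
U^*(A+\la B)U=(\la-\la_-)C_-\oplus(\la_+-\la)C_+\oplus(A_1+\la B_1)
\oplus(A_2+\la B_2),
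\]
where:
\begin{enumerate}[label=\roman*)]
\item $C_\pm$ are positive injective operators on nonzero spaces;
\item $A_1+\la B_1$ is positive definite for $\la\in(\la_-,\la_+)$;
\item $A_2+\la B_2$ is positive semidefinite and has the same range for all
$\la\in[\la_-,\la_+]$.
\end{enumerate}
The last two summands may be absent.
\end{thm}

\begin{proof}
Suppose that the pencil is solvable. With the notation of Proposition
\ref{prop:ends}, consider
\[
Q_-,\qquad Q_+,\qquad E:=E_-+E_+,\qquad E_0:=I-Q_--Q_+-E .
\]
These are mutually orthogonal spectral projections of $G$, and each leaves
$\Rr$ invariant. By the closed graph theorem, the maps
$\Pi\mapsto W^{-1}\Pi W$ turn them into bounded idempotents. Their ranges
$\KK_-,\KK_+,\mc M_1,\mc M_2$ form a direct decomposition of $\HH$ which is
orthogonal for every form $\PI{(A+\la B)\,\cdot}{\cdot}$. Let $U$ be the
addition map of these four subspaces. The first two summands are then as
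stated.

The operator $W$ maps $\mc M_1$ bijectively onto the closed subspace $R(E)$. So
it is bounded below on $\mc M_1$, which gives \textit{ii)}. For
$|\gamma|\leq\kappa$, the operator $I+\gamma G$ is invertible on $R(E_0)$. By
\eqref{eq:C3} it therefore maps $E_0\Rr$ onto itself. Hence
$Z_\la=W^{-1}(I+\gamma G)W$ is a bijection of $\mc M_2$, and
$A_2+\la B_2=(A_2+\rho B_2)Z_\la$. This gives \textit{iii)}.

Conversely, solvability is invariant under congruence, so we may take $U=I$.
Conditions (C1) and (C2) are clear. The operators $W$ and $G$ split along the
four summands. On the first two, $G$ is scalar. On the third, $\Rr$ is the
whole space. On the fourth, $(I+\gamma G)\Rr=\Rr$ for all $|\gamma|\leq\kappa$;
there $S_\pm$ has dense range, so $Q_\pm=0$. In each case \eqref{eq:C3} holds
and $Q_\pm\Rr\subseteq\Rr$. Lemma \ref{lem:translate} and Theorem
\ref{thm:criterion} finish the proof.
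\end{proof}

\section{Pencils that satisfy the range conditions and are not solvable}
\label{sec:examples}

Our examples are specified by their values at the ends of the interval. Let
$L_\pm\in\mc L(\HH)^+$ have nonzero kernels with trivial intersection, and set
\begin{equation}\label{eq:AB}
A=2L_--L_+,\qquad B=L_+-L_-,\qquad\text{so that}\qquad
A+\la B=(2-\la)L_-+(\la-1)L_+ .
\end{equation}
Testing on the two kernels shows that $A$ and $B$ are indefinite and that
$I_\geq(A,B)=[1,2]$. Also $N(A)\cap N(B)=\{0\}$ and $\KK_\pm=N(L_\pm)$. Thus
(C1) and (C2) hold.

Let $\EE$ and $\mc F$ be separable Hilbert spaces. Suppose that we are given an
injective $M\in\mc L(\mc F)^+$, a bounded injective operator $J:\EE\to\mc F$
with dense range, an operator $T\in\mc L(\EE)$, a bounded linear functional
$\ell$ on $\EE$, and a vector $w\in\EE$, such that
\begin{equation}\label{eq:data}
JT=MJ,\qquad \ell\circ T=0,\qquad T+t\ \text{is invertible for }t>0,
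\qquad w\notin R(T).
\end{equation}
On $\HH=\EE\oplus\EE\oplus\CC$ define $L_\pm$ by
\begin{align*}
\PI{L_-x}{x}&=\|MJx_1-Jx_2\|^2+\|Jx_2\|^2+|\ell(x_2)|^2,\\
\PI{L_+x}{x}&=\PI{MJx_2}{Jx_2}+|x_3|^2 .
\end{align*}
Their kernels are $\KK_-=0\oplus0\oplus\CC$ and $\KK_+=\EE\oplus0\oplus0$.

\begin{prop}\label{prop:example}
The pencil \eqref{eq:AB} satisfies
\begin{equation}\label{eq:fredholm}
R(A+\la B)=\DD\cap N(A+\la B)^\perp\qquad\text{for all }\la\in[1,2],
\end{equation}
and hence (C1)--(C3). Put $\hat w=(0,w,0)$ and
$\beta_0=\PI{MJw}{Jw}-\|Jw\|^2$. Then
\[
\ZZ(\beta,-L_+\hat w,0)=\varnothing\qquad\text{whenever}\qquad
\beta_0-|\ell(w)|^2\leq\beta\leq\beta_0 .
\]
\end{prop}

\begin{proof}
Let $L_\pm^0$ be the restrictions of $L_\pm$ to $\EE\oplus\EE$, and let
$\hat T(x_1,x_2)=(x_2,Tx_2)$. By \eqref{eq:data},
\[
\PI{L_-^0\hat Tx}{y}=\PI{JTx_2}{Jy_2}=\PI{L_+^0x}{y}
\qquad(x,y\in\EE\oplus\EE).
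\]
Thus $L_+^0=L_-^0\hat T$ and $\DD=R(L_-^0)\oplus\CC$. Moreover,
\[
A+\la B=L_-^0\big((2-\la)I+(\la-1)\hat T\big)\oplus(\la-1).
\]
For $1\leq\la<2$ the operator in parentheses is triangular with invertible
diagonal entries. This proves \eqref{eq:fredholm} for such $\la$.

For $\la=2$, suppose that $L_-^0x\perp\EE\oplus0$. Then $MJx_1-Jx_2$ is
orthogonal to the dense subspace $R(MJ)$, so $x_2=Tx_1$. Hence
$x=\hat T(0,x_1)$ and $L_-^0x\in R(L_+^0)$. This completes
\eqref{eq:fredholm}, and (C3) follows from \eqref{eq:sandwich}.

Now take $a=-L_+\hat w$, $b=0$ and $m=\PI{MJw}{Jw}$. Then
\begin{equation}\label{eq:lagr}
f(x)+2g(x)=\PI{L_+(x-\hat w)}{x-\hat w}-m .
\end{equation}
So $f\geq-m-2\beta$ on the feasible set, and equality requires $x_2=w$ and
$x_3=0$. For such $x$, since $w\notin R(T)$,
\[
g(x)=\beta_0-|\ell(w)|^2-\|J(Tx_1-w)\|^2<\beta_0-|\ell(w)|^2\leq\beta .
\]
The lower bound is therefore not attained.

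It remains to see that it is the infimum. Write
$\beta=\beta_0-\theta^2|\ell(w)|^2$ with $\theta\in[0,1]$. Choose $k_n\in\EE$
with $MJk_n\to Jw$, and put
\[
x^n=\big(k_n,\ \theta w+(1-\theta)Tk_n,\ 0\big).
\]
Then $Jx^n_2\to Jw$ and $\ell(x_2^n)=\theta\ell(w)$. Hence $g(x^n)\to\beta$ and
$(f+2g)(x^n)\to-m$. We make $x^n$ feasible as follows. If $g(x^n)<\beta$,
replace its last coordinate by $(\beta-g(x^n))^{1/2}$; this changes
\eqref{eq:lagr} by $o(1)$. If $g(x^n)>\beta$, move its first coordinate along a
line; this sends $g$ to $-\infty$ and leaves \eqref{eq:lagr} unchanged. The
resulting feasible points satisfy $f\to-m-2\beta$.
\end{proof}

\begin{thm}\label{thm:false}
\begin{enumerate}[label=\roman*)]
\item Let $C$ be a positive, injective, noninvertible operator on a separable
Hilbert space. There is a pencil which satisfies (C1)--(C3), has
$\dim\KK_-=1$ and $C_+=C$, and is not solvable.
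\item There are a pencil satisfying (C1)--(C3) and a vector $a\in\DD$ such that
$\ZZ(\beta,a,0)=\varnothing$ for all $\beta$ in an interval of length one.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{i)} Let $\EE=\mc F$ be the space on which $C$ acts. Take $J=I$,
$T=M=C^{1/2}$, $\ell=0$ and any $w\notin R(M)$. Then $C_+=M^2=C$. The choice
$M=\mathrm{diag}(1/n)$, $w=(1/n)_n$ gives \eqref{eq:example}.

\textit{ii)} Let $\mc F=\ell^2$, $M=\mathrm{diag}(1/n)$, $v\notin R(M)$ and
$\EE=\CC\oplus\mc F$. Define
\[
J(\alpha,k)=\alpha v+Mk,\qquad T(\alpha,k)=(0,\alpha v+Mk),\qquad
\ell(\alpha,k)=\alpha,\qquad w=(1,0).
\]
Then $J$ is injective with dense range, and $JT=MJ$. The operator $T+t$ is
triangular with diagonal entries $t$ and $M+t$. Finally, $\ell\circ T=0$ and
$\ell(w)=1$. So \eqref{eq:data} holds, and Proposition \ref{prop:example}
applies.
\end{proof}

The step that fails in the proof of \cite[Thm.~4.10]{GMM} is the case in which
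a solution $w_0\in\Rr$ of $S_+y=u_0$ has $\PI{Gw_0}{w_0}<\nu$. The level is
raised there by adding a vector of $N(S_-)$, but the sum no longer solves
$S_+y=u_0$.

\section{Solvable and unsolvable pencils with the same ranges}
\label{sec:ranges}

We fix $I_\geq(A,B)=[1,2]$, which amounts to an affine change of the parameter.
Let $F\subset\RR\setminus[1,2]$ be compact. Two such pencils on the same space
\emph{have the same ranges off $F$} if
\[
R(A+\la B)=R(A'+\la B')\quad(\la\in\RR\setminus F),\qquad\qquad
\VV(\la)=\VV'(\la)\quad(\la\in[1,2]).
\]
They then share $\KK_\pm=R(L_\pm)^\perp$ and $\DD=R(L_-)+R(L_+)$. So they share
every subspace that occurs in (C1)--(C3).

\begin{thm}\label{thm:main}
Let $F\subset\RR\setminus[1,2]$ be compact.
\begin{enumerate}[label=\roman*)]
\item If $F$ is finite, two pencils with the same ranges off $F$ are either
both solvable or both unsolvable.
\item If $F$ is infinite, there are two pencils of compact operators with the
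same ranges off $F$, exactly one of which is solvable.
\end{enumerate}
\end{thm}

For \textit{ii)} we need a symmetrizable operator that is singular at a
prescribed point and has almost no other real spectrum. It is constructed in
the Appendix.

\begin{lema}\label{lem:V}
Let $\Sigma\subset(1,\infty)$ be compact and infinite, and let $t_0\in[0,1)$.
There are a separable Hilbert space $\EE$, a compact injective
$C\in\mc L(\EE)^+$ and $V\in\mc L(\EE)$ such that
\begin{equation}\label{eq:V}
CV=V^*C\geq C,\qquad\sigma(V)\cap\RR\subseteq\Sigma\cup\{t_0\},
\end{equation}
and $V-t_0$ is not surjective.
\end{lema}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{i)} Conditions (C1)--(C3) hold for both pencils or for neither. Assume
that they hold, and put
\[
\mc J_\pm:=\bigcap_{\la\in\RR\setminus(F\cup\{\la_\pm\})}R(A+\la B).
\]
By Theorem \ref{thm:criterion}, it suffices to show that (C4) is equivalent to
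\begin{equation}\label{eq:ranges}
\DD=\mc J_\pm+(\DD\cap\KK_\pm^\perp),
\end{equation}
since this condition involves only the shared subspaces. We treat the sign $+$.
Applying $W$ to \eqref{eq:C4} and using $\DD=W\Rr$, we can write (C4) as
\begin{equation}\label{eq:C4D}
\DD=B\KK_++(\DD\cap\KK_+^\perp).
\end{equation}
Now $(A+\la B)k=(\la-\la_+)Bk$ for $k\in\KK_+$. So $B\KK_+\subseteq\mc J_+$, and
\eqref{eq:C4D} implies \eqref{eq:ranges}.

For the converse, we show that $\mc J_+$ lies in the right side of
\eqref{eq:C4D}. Let $Wu\in\mc J_+$. Then $u\in\Rr$, and $u\in R(G-\tau)$ for all
real $\tau$ outside a finite set $\Theta\ni-1/\kappa$. The spectral measure
$\mu$ of $u$ with respect to $G$ thus satisfies
\[
\int|s-\tau|^{-2}\,d\mu(s)<\infty\qquad(\tau\notin\Theta).
\]
It follows that $\mu$ is concentrated on $\Theta$. This is a case of a theorem
of Putnam \cite{Putnam}, and here is a direct argument. Suppose that a compact
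interval $\Delta$ misses $\Theta$ and has $\mu(\Delta)>0$. Repeated bisection
gives nested closed intervals $\Delta_n$ of length $2^{-n}|\Delta|$ with
$\mu(\Delta_n)\geq2^{-n}\mu(\Delta)$. At their common point $\tau$ the integral
is at least $\mu(\Delta_n)/|\Delta_n|^2\to\infty$, a contradiction.

Choose a polynomial $p$ equal to $1$ at $-1/\kappa$ and to $0$ on the rest of
$\Theta$. Then $Q_+u=p(G)u\in\Rr$, so $Q_+u\in W\KK_+$. Consequently
\[
Wu=WQ_+u+W(I-Q_+)u\in B\KK_++(\DD\cap\KK_+^\perp).
\]

\smallskip

\textit{ii)} Interchanging $L_-$ and $L_+$ in \eqref{eq:AB} replaces $\la$ by
$3-\la$. It keeps $W$ and preserves (C1)--(C4). We may therefore assume that
$F\cap(-\infty,1)$ is infinite. Apply Lemma \ref{lem:V} with $t_0=0$ and
$\Sigma=\{2-\la:\la\in F,\ \la<1\}$. On $\HH=\EE\oplus\EE\oplus\CC$ put
\begin{equation}\label{eq:twins}
L_-=\begin{pmatrix}CV&C\\C&C\end{pmatrix}\oplus0,\qquad
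L_+=\begin{pmatrix}0&0\\0&C\end{pmatrix}\oplus1 .
\end{equation}
Define $L'_\pm$ in the same way with $V'=t_1I$ in place of $V$, for some
$t_1\in\Sigma$. Both $V$ and $V'$ satisfy \eqref{eq:V}. Until the last
paragraph we use nothing else about $V$, so the computations apply to both
pencils.

The operators \eqref{eq:twins} are compact. They are positive, since
\[
\PI{L_-x}{x}=\PI{(CV-C)x_1}{x_1}+\|C^{1/2}(x_1+x_2)\|^2 .
\]
With $t=2-\la$, the pencil \eqref{eq:AB} factors as
\begin{equation}\label{eq:factor}
A+\la B=(C\oplus C\oplus1)
\left[\begin{pmatrix}tV&tI\\tI&I\end{pmatrix}\oplus(1-t)\right].
\end{equation}
The $2\times2$ block has Schur complement $t(V-t)$. By \eqref{eq:V}, it is
invertible for all real $t\notin\Sigma\cup\{0\}$. Hence
$\KK_-=0\oplus0\oplus\CC$, $\KK_+=\EE\oplus0\oplus0$, and
\[
R(A+\la B)=
\begin{cases}
R(C)\oplus R(C)\oplus\CC=\DD,&\la\in\RR\setminus(F\cup\{1,2\}),\\
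R(C)\oplus R(C)\oplus0,&\la=1,\\
0\oplus R(C)\oplus\CC,&\la=2 .
\end{cases}
\]
These subspaces do not depend on $V$. They satisfy \eqref{eq:fredholm}, so
(C1)--(C3) hold.

Next we compute $\VV(\la)$. Positive operators with equal ranges have square
roots with equal ranges, by Douglas' lemma \cite{Douglas} and the operator
monotonicity of the square root. Comparing with diagonal operators, we get
\[
\Rr=R(C^{1/2})\oplus R(C^{1/2})\oplus\CC,\qquad
R(L_\pm^{1/2})=\Rr\cap\KK_\pm^\perp .
\]
Since $L_\pm=WS_\pm W$, we also have $R(L_\pm^{1/2})=R(WS_\pm^{1/2})$. Thus
$R(S_\pm^{1/2})=(W\KK_\pm)^\perp$. This subspace is closed, so it equals
$R(S_\pm)$. It follows that
\[
\VV(\la_\pm)=\Rr\cap\KK_\pm^\perp,\qquad\VV(\la)=\Rr\quad(1<\la<2).
\]
Again nothing depends on $V$. So the two pencils have the same ranges off $F$.

Finally, (C4) is trivial for $\KK_-$, while
\[
(B\KK_+)^\perp=\{x:\ Vx_1+x_2=0\}.
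\]
Therefore $\HH=\KK_++(B\KK_+)^\perp$ if and only if $V$ is surjective. Now $V'$
is surjective and $V$ is not. By Theorem \ref{thm:criterion}, the pencil
$A'+\la B'$ is solvable and $A+\la B$ is not.
\end{proof}

\subsection{Final remarks}

\begin{enumerate}[wide,labelindent=0pt]
\item No interior point can be left out of (C3). Given $\la_0\in(1,2)$, use
Lemma \ref{lem:V} with $t_0=2-\la_0$ in \eqref{eq:twins}. Then $V$ is
invertible, so (C4) holds. By \eqref{eq:factor} and \eqref{eq:sandwich}, the
equality in (C3) holds for all $\la\in[1,2]\setminus\{\la_0\}$ and fails at
$\la_0$. Hence the pencil is not solvable.

\item If $B$ is compact, the third summand in Theorem \ref{thm:normal} can be
omitted. Indeed, $\mp\kappa G\geq1-r$ on $R(E_\pm)$, and $W^{-1}$ is bounded
there. So $\mp B$ is uniformly positive on $W^{-1}R(E_\pm)$, which must be
finite dimensional. A smaller $r$ then gives $E_\pm=0$.
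\end{enumerate}

\section{Appendix: Proofs of Lemmas \ref{lem:spectral} and \ref{lem:V}}

\begin{proof}[Proof of Lemma \ref{lem:spectral}]
By the closed graph theorem, $S$ is bounded on $\XX$. Since $S^\dag$ is closed,
$\XX\cap R(S)$ is complete in the norm $|u|+\|S^\dag u\|$. By hypothesis, $S$ is
a bounded bijection of $\XX$ onto this space. As $\|S^\dag Sx\|\leq\|x\|$, there
is $K>0$ with
\begin{equation}\label{eq:apriori}
|x|\leq K\big(|Sx|+\|x\|\big)\qquad(x\in\XX).
\end{equation}
Put $r=1/(2K)$ and $\Omega=\{z\in\CC:|z|\leq r\}\setminus[0,r]$, and let
$d(z)=\dist(z,[0,\infty))$. For $z\in\Omega$, \eqref{eq:apriori} gives
$|x|\leq2K(|(S-z)x|+\|x\|)$. Since $S\geq0$ on $\YY$, we also have
$\|x\|\leq\|(S-z)x\|/d(z)$. Hence, for some constant $c$,
\begin{equation}\label{eq:resolvent}
|x|\leq\frac{c}{d(z)}\,|(S-z)x|\qquad(x\in\XX,\ z\in\Omega).
\end{equation}
So $\Omega$ contains no approximate eigenvalue of $S|_\XX$, and therefore no
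boundary point of its spectrum. The set $\Omega$ is connected, and $-r\in\Omega$
is not in that spectrum. Thus $S-z$ is invertible on $\XX$ for all
$z\in\Omega$.

On the circle $|z|=r$ we have $|z-r|\leq2d(z)$. By \eqref{eq:resolvent}, the
integrals
\[
I_n=\frac1{2\pi i}\oint_{|z|=r}z^n(z-r)(z-S)^{-1}\,dz\qquad(n\geq0)
\]
converge absolutely in $\mc L(\XX)$, with norm at most $2c\,r^{n+1}$. Let $E$ be
the spectral projection of $S$ for $[0,r)$. The spectral theorem in $\YY$ and
Cauchy's formula give $I_n=S^n(S-r)E$ on $\XX$.

Let $x=(S-r)Ex_0$ with $x_0\in\XX$. Then $x\in\XX$, and
\[
|S^nx|\leq2c\,r^{n+1}|x_0|,\qquad\|S^nx\|\leq r^n\|x\| .
\]
Iterating \eqref{eq:apriori} and using $Kr=1/2$,
\[
|x|\leq K^n|S^nx|+\sum_{j=0}^{n-1}K^{j+1}\|S^jx\|
\leq2^{1-n}cr\,|x_0|+2K\|x\| .
\]
Letting $n\to\infty$, we obtain $|x|\leq2K\|x\|$. These vectors $x$ form a dense
subspace of $R(E)$, because $\XX$ is dense in $\YY$ and $S-r$ is injective on
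$R(E)$. The completeness of $\XX$ now gives $R(E)\subseteq\XX$. In particular,
$N(S)\subseteq\XX\cap N(S)=\{0\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:V}]
Let $t_*\in\Sigma$ be an accumulation point of $\Sigma$. Let $\Gamma$ be the
closed upper semicircle with endpoints $t_0$ and $t_*$, and put
$\Omega_n=\{z:\dist(z,\Gamma)<1/n\}$. Each $\Omega_n$ is a bounded domain.
Denote by $M_n$ multiplication by $z$ on the Bergman space of $\Omega_n$, and by
$k_s$ the reproducing kernel at $s$. For real $s\in\Omega_n$ we have
$M_n^*k_s=sk_s$.

The set $\Sigma\cap\Omega_n$ accumulates at $t_*\in\Omega_n$. By the identity
theorem, its kernels span a dense subspace. In particular, their linear
combinations approximate the eigenvector $k_{t_0}$. So there are a finite set
$\Sigma_n\subset\Sigma\cap\Omega_n$ and a unit vector
$e_n\in\EE_n:=\mathrm{span}\{k_s:s\in\Sigma_n\}$ with
\[
\|(M_n^*-t_0)e_n\|<1/n .
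\]
Let $V_n=M_n^*|_{\EE_n}$. It has a basis of eigenvectors $k_s$, with eigenvalues
$s\in\Sigma_n\subset(1,\infty)$. Choose a positive definite $C_n$ on $\EE_n$,
with $\|C_n\|\leq1/n$, such that this basis is orthogonal for
$\PI{C_n\cdot}{\cdot}$. Then $C_nV_n=V_n^*C_n\geq C_n$.

Set $\EE=\bigoplus_n\EE_n$, $C=\bigoplus_nC_n$ and $V=\bigoplus_nV_n$. The
operator $C$ is compact and injective, and $V$ is bounded because
$\Omega_n\subseteq\Omega_1$.

Let $t\notin\Sigma\cup\{t_0\}$ be real. Each $V_n-t$ is invertible, and
$\delta:=\dist(t,\Gamma)>0$. For $n>2/\delta$ we have
$\|(M_n^*-t)^{-1}\|\leq2/\delta$, and hence $\|(V_n-t)^{-1}\|\leq2/\delta$. So
$V-t$ is invertible, which proves \eqref{eq:V}.

Finally, $V-t_0$ is injective because each $V_n-t_0$ is. The vectors $e_n$ show
that it is not bounded below. Therefore it is not surjective.
\end{proof}

\end{document}
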